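\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Sharp Convergence Conditions for Regular Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
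Regular Tree Search maximizes a noisy black-box function over a partition learned by CART splits, dividing a leaf of depth $c$ once it holds $f(c)$ samples. Its existing analysis gives convergence in probability. That analysis needs a one-sided Lipschitz condition, random split directions, and a balance condition on leaf depths that the recommended UCT strategy can violate. We determine exactly which nondecreasing thresholds $f$ give almost sure convergence, for every search strategy that abandons no leaf, UCT included. With random split directions, the algorithm converges for all bounded measurable objectives if and only if $c/f(c)\to0$. With purely greedy directions, nondegenerate noise and dimension at least two, it does so if and only if, in addition, $\sum_c c/f(c)=\infty$. For objectives that are continuous at a maximizer, the additional condition weakens to $\sum_c\sqrt{c/f(c)}=\infty$, which is again necessary.
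\end{abstract}

\section{Introduction}\label{sec:intro}

In simulation optimization, one seeks the best design of a system whose performance can be observed only through noisy simulation runs; \citet{amaran2016} survey the field. For continuous non-convex problems, globally convergent random search methods include those of \citet{andradottir2010} and \citet{kiatsupaibul2018}.

Many methods organize the search by a hierarchical partition of the domain. When the partition is fixed in advance and the objective is locally smooth, polynomial error rates are known \citep{bubeck2011,valko2013,grill2015,bartlett2019}. Less is known when the partition is learned. \citet{bull2015} combines prescribed trees adaptively under a regularity condition on the objective, and \citet{sunkara2025} learn a subspace for noiseless multi-index functions. The learned partitions of \citet{wang2020} are supported by experiments.

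The standard way to learn a partition is the greedy CART criterion \citep{breiman1984}. For prediction, it has been analyzed under structural assumptions such as additivity \citep{scornet2015,klusowski2024} or sufficient impurity decrease \citep{chi2022}. Another approach randomizes the split directions \citep{denil2013,wager2018}. Greedy trees can be inconsistent \citep{biau2008}, and they struggle with features that have no marginal effect \citep{tan2024}. Splits driven by noise are studied by \citet{cattaneo2022} and \citet{xu2026}.

The closest work to ours is \citet{wang2025}, who introduced Regular Tree Search. Their algorithm applies the CART criterion to a leaf of depth $c$ once it holds $f(c)$ samples, and with probability $\kappa>0$ it restricts the split to a random direction. Their Theorems 5.2 and 5.3 state that the distance from the selected leaf to the maximizer, and the error in the optimal value, tend to zero in probability. They assume a one-sided Lipschitz condition at a well-separated maximizer. They also assume that at budget $N$ all leaf depths lie between $h^-(N)$ and $h^+(N)$, where
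\begin{equation}\label{eq:old}
h^-(N)\to\infty\qquad\text{and}\qquad h^+(N)/f(h^-(N))\to0 .
\end{equation}
They leave open the design of a strategy that guarantees \eqref{eq:old}. The strategy they use, Upper Confidence Bounds applied to Trees (UCT) \citep{kocsis2006}, can violate it, as we show in Section~\ref{sec:examples}.

We remove the second condition in \eqref{eq:old}, so no special strategy is needed. We also remove the Lipschitz condition and prove almost sure convergence. We then show that the random directions can be removed, and identify exactly when. Put $a_c=\sqrt{c/f(c)}$. The condition $a_c\to0$ is necessary, and it is sufficient when $\kappa>0$. When $\kappa=0$, one must add $\sum_c a_c=\infty$ for the objectives of \citet{wang2025}, and $\sum_c a_c^2=\infty$ for all bounded measurable objectives. Thus a greedy search can fail because it takes too many samples per split.

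The condition $a_c\to0$ already appears, as a sufficient condition for online classification forests with random directions, in \citet{denil2013}. Our uniform concentration bound uses approximation by a finite family of boxes, as do \citet{wager2015}. We know of no earlier necessary and sufficient conditions for search on CART partitions, and of no earlier appearance of the two series conditions in this setting.

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:tree} and~\ref{sec:search} describe the tree and the search. Section~\ref{sec:convergence} gives the results, Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\cX=[0,1]^d$. A simulation run at $\bx\in\cX$ returns
\[
Y(\bx)=\mu(\bx)+\epsilon(\bx),
\]
where, given the past, the noise has mean zero and a law that depends only on $\bx$, measurably. The target is the essential supremum $\mu^*$ of $\mu$ with respect to Lebesgue measure. It equals $\max\mu$ whenever $\mu$ is continuous at a global maximizer. For an axis-parallel box $B$, we write $|B|$ for its volume and $\phi_B=|B|^{-1}\int_B\phi$ for the average of a function $\phi$.

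The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
The function $\mu$ is measurable with $|\mu|\le M$, and $\E e^{\lambda\epsilon(\bx)}\le e^{\lambda^2\sigma^2/2}$ for all $\bx\in\cX$ and $\lambda\in\R$.
\end{assumption}

The next three are used only where stated.

\begin{assumption}\label{as:noise}
There is $\sigma_0>0$ such that $\E|\epsilon(\bx)|\ge\sigma_0$ for all $\bx\in\cX$.
\end{assumption}

\begin{assumption}\label{as:lip}
There are a global maximizer $\bx^*$ and a constant $C$ such that $\mu(\bx^*)-\mu(\bx)\le C\|\bx-\bx^*\|$ for all $\bx\in\cX$.
\end{assumption}

\begin{assumption}\label{as:sep}
There is $\bx^*\in\cX$ such that $\sup\{\mu(\bx):\|\bx-\bx^*\|\ge\tau\}<\mu^*$ for every $\tau>0$.
\end{assumption}

Assumptions \ref{as:basic}, \ref{as:lip} and \ref{as:sep} together form the setting of \citet{wang2025}. We need Assumption~\ref{as:lip} only for a rate, and Assumption~\ref{as:sep} only to pass from objective values to locations. Assumption~\ref{as:noise} allows skewed, discrete and heteroscedastic noise. It is used only when $\kappa=0$, a case that the earlier analysis excludes.

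\section{Regular Tree}\label{sec:tree}

Fix $\alpha\in(0,1/2]$, $\beta\in(0,1/2)$, $\kappa\in[0,1]$, and a nondecreasing function $f:\{0,1,\dots\}\to\{1,2,\dots\}$. Nodes are boxes, and the root $\cX$ has depth $0$. A node counts as one of its own descendants. The observations are of two kinds: $\cI$-samples estimate values, and $\cJ$-samples score splits. We write $\bar Y_L$ for the mean response of the $\cI$-samples in $L$.

Each node independently receives a set of \emph{allowed directions}. With probability $\kappa$ the set consists of one uniformly drawn coordinate, and otherwise it consists of all $d$ coordinates. A split $s=(j,z)$ divides $L$ into $L_1=L\cap\{x_j\le z\}$ and $L_2=L\setminus L_1$.

\begin{definition}
A split of a leaf $L$ of depth $c$ is \textbf{admissible} if its direction is allowed and each part has volume at least $\alpha|L|$ and holds at least $\beta f(c)$ $\cI$-samples. The leaf is \textbf{ripe} if it holds at least $f(c)$ $\cI$-samples and has an admissible split.
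\end{definition}

The CART criterion chooses the admissible split with the least squared error on the $\cJ$-samples. Equivalently, it maximizes the first of the two scores
\[
\hat\Gamma(s)=\sqrt{\hat p(1-\hat p)}\,|\hat Y_1-\hat Y_2|,
\qquad
\Gamma_\mu(s)=\sqrt{p(1-p)}\,|\mu_{L_1}-\mu_{L_2}|.
\]
Here $p=|L_1|/|L|$, $\hat p$ is the fraction of the $\cJ$-samples of $L$ that lie in $L_1$, and $\hat Y_l$ is their mean response in $L_l$. We set $\hat\Gamma(s)=0$ if a part has no $\cJ$-sample. Ties are broken by a fixed measurable rule depending on the node, its $\cJ$-samples and its admissible splits. We write $\Gamma(L)$ for the population score $\Gamma_\mu$ of the split chosen at $L$.

\section{Regular Tree Search}\label{sec:search}

Algorithm~\ref{alg} is the method of \citet{wang2025}, with $\kappa=0$ now permitted. Their description does not cover the event that a leaf reaches $f(c)$ samples without having an admissible split. In that event we postpone the split until one exists.

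\begin{algorithm}[htbp]
\caption{Regular Tree Search}\label{alg}
\begin{algorithmic}[1]
\STATE Simulate at $N_0\ge2$ uniform points of $\cX$. The first $\lfloor N_0/2\rfloor$ are $\cI$-samples, the rest $\cJ$-samples.
\STATE Split ripe leaves by the CART criterion until none remains.
\WHILE{fewer than $N$ simulations have been run}
\STATE Select a leaf $L$ by the search strategy, and let $c$ be its depth.
\STATE Draw one new $\cI$-sample uniformly in $L$.
\IF{$L$ is ripe}
\STATE Draw uniform $\cJ$-samples in $L$ until it holds at least $f(c)$ of them.
\STATE Split $L$ by the CART criterion. The children inherit its samples.
\ENDIF
\ENDWHILE
\RETURN a leaf $L_N^*$ maximizing $\bar Y_L$, and the estimate $\bar Y_{L_N^*}$.
\end{algorithmic}
\end{algorithm}

The strategy may be randomized and may use the whole history. Neither it nor $N_0$ depends on $N$, so the budget only decides when a single run is stopped. Let $h(N)$ be the smallest leaf depth at budget $N$.

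\begin{definition}
A strategy is \textbf{exploring} if almost surely every leaf is eventually split, that is, $h(N)\to\infty$.
\end{definition}

The strategy affects the order in which nodes are split. Under a suitable coupling, it does not affect the splits themselves.

\begin{lemma}\label{lem:tree}
Algorithm~\ref{alg} can be realized on a probability space carrying an infinite binary tree $\cT$ of boxes such that, under every strategy, the current tree is always a subtree of $\cT$.
\end{lemma}

UCT selects a leaf by descending from the root. At a node with $n$ $\cI$-samples, it moves to the child $L_l$ maximizing $\bar Y_{L_l}+C_p\sqrt{2\log n/n_l}$, where $n_l$ is the number of $\cI$-samples in $L_l$.

\begin{lemma}\label{lem:uct}
UCT is exploring for every $C_p>0$.
\end{lemma}

\section{Convergence Analysis}\label{sec:convergence}

We say that the algorithm \emph{converges} if
\[
\mu_{L_N^*}\to\mu^*\quad\text{and}\quad\bar Y_{L_N^*}\to\mu^*\qquad\text{almost surely as }N\to\infty.
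\]
The first limit says that a uniform point of the returned leaf is asymptotically optimal. For $c\ge1$, put
\[
a_c=\sqrt{\frac{c}{f(c)}},\qquad r_c=\sup_{i\ge c}\sqrt{\frac{i+\log f(i)}{f(i)}} .
\]

Our first lemma bounds the error of each leaf in terms of its own depth. This is why leaves of very different depths can be compared.

\begin{lemma}\label{lem:estimate}
Suppose $a_c\to0$. Then $r_c\to0$, and there is a constant $K_1$ such that almost surely, for all large $c$, every node of depth $c$ satisfies $|\bar Y_L-\mu_L|\le K_1r_{c-1}$ for as long as it is a leaf.
\end{lemma}

The second lemma says when no direction can be neglected.

\begin{lemma}\label{lem:directions}
Suppose $a_c\to0$. If $\kappa=0$, suppose also that Assumption~\ref{as:noise} holds.
\begin{enumerate}
\item[(a)] If $\kappa>0$ or $\sum_c a_c=\infty$, then almost surely every node of $\cT$ has, for each $j$, a descendant that is split in direction $j$.
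\item[(b)] Let $\phi$ be bounded and measurable. If $\kappa>0$ or $\sum_c a_c^2=\infty$, then almost surely every node $L_0$ of $\cT$ with $\phi_{L_0}>0$ has, for each $j$, a descendant $L$ with $\phi_L>0$ that is split in direction $j$.
\end{enumerate}
\end{lemma}

The idea for $\kappa=0$ is as follows. Noise overturns a population score $\Gamma$ with probability exponential in $-f(c)\Gamma^2$, and depth $c$ offers exponentially many attempts. A direction can therefore be neglected only if typical scores remain at least of order $a_c$. Along a path chosen by volume, the squared scores are summable; this is the familiar telescoping of impurity decreases. Along a path biased toward the better child, the scores themselves are summable. These two facts produce the two series.

\begin{theorem}\label{thm:main}
Suppose that the strategy is exploring and $a_c\to0$. The algorithm converges in each of the following cases:
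\begin{enumerate}
\item[(i)] $\kappa>0$;
\item[(ii)] $\kappa=0$, Assumption~\ref{as:noise} holds, and $\sum_c a_c^2=\infty$;
\item[(iii)] $\kappa=0$, Assumption~\ref{as:noise} holds, $\sum_c a_c=\infty$, and $\mu$ is continuous at a global maximizer.
\end{enumerate}
In each case, if Assumption~\ref{as:sep} also holds, then $\sup_{\bx\in L_N^*}\|\bx-\bx^*\|\to0$ almost surely.
\end{theorem}

Condition \eqref{eq:old} implies that the strategy is exploring. It also implies $a_c\to0$: every large $c$ is the depth of a leaf at some budget $N$, and then $a_c^2\le h^+(N)/f(h^-(N))$. So case (i) weakens the earlier hypotheses. The conclusion is also stronger, since it is almost sure and concerns every point of the returned leaf. When $d=1$, the parameter $\kappa$ has no effect and case (i) applies.

None of the three conditions on $f$ can be relaxed.

\begin{theorem}\label{thm:necessary}
Let the noise be standard normal, and let the strategy be exploring.
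\begin{enumerate}
\item[(i)] If $a_c\not\to0$, there is $\eta>0$ such that, for every measurable $\mu$ with $|\mu|\le\eta$, almost surely $\limsup_N\bar Y_{L_N^*}\ge\mu^*+\eta$.
\item[(ii)] Let $\kappa=0$, $d\ge2$ and $\zeta>0$. If $\sum_c a_c^2<\infty$, there is a bounded measurable $\mu$ such that, with probability at least $1-\zeta$, every node of $\cT$ satisfies $\mu_L\le\mu^*-1$.
\item[(iii)] If moreover $\sum_c a_c<\infty$, the objective in (ii) can be chosen to satisfy Assumptions \ref{as:lip} and \ref{as:sep}. On the same event, $\inf_{\bx\in L_N^*}\|\bx-\bx^*\|\ge1/4$ for all large $N$.
\end{enumerate}
The constant $\eta$ and the objectives do not depend on the strategy.
\end{theorem}

Table~\ref{tab} collects the resulting equivalences. Finally, below cubic growth of $f$, an error bound of the same order holds with and without random directions.

\begin{theorem}\label{thm:rate}
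Suppose that the strategy is exploring, Assumption~\ref{as:lip} holds, $a_c\to0$, and $f(c)=O(c^p)$ for some $p<3$. If $\kappa=0$, suppose also that Assumption~\ref{as:noise} holds. Then almost surely
\[
|\mu_{L_N^*}-\mu^*|+|\bar Y_{L_N^*}-\mu^*|=O\Big(\sup_{c\ge h(N)-1}a_c\Big).
\]
\end{theorem}

\begin{table}[t]
\centering
\caption{Necessary and sufficient conditions for convergence on a whole class of problems. The strategy is any exploring one, $d\ge2$, and Assumption~\ref{as:noise} is imposed when $\kappa=0$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Directions & Objectives & Condition & For $f(c)\asymp c^p$\\
\midrule
$\kappa>0$ & either class below & $a_c\to0$ & $p>1$\\
$\kappa=0$ & Assumptions \ref{as:lip} and \ref{as:sep} & $a_c\to0$, $\sum a_c=\infty$ & $1<p\le3$\\
$\kappa=0$ & bounded measurable & $a_c\to0$, $\sum a_c^2=\infty$ & $1<p\le2$\\
\bottomrule
\end{tabular}
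\end{table}

\section{Examples}\label{sec:examples}

The experiments of \citet{wang2025} use UCT with $f(c)=\max(c\log c,15)$, which we round up. Here $a_c^2\sim1/\log c$. By Lemma~\ref{lem:uct} and Theorem~\ref{thm:main}, this configuration converges for every bounded measurable objective. Under Assumption~\ref{as:noise}, it still does so when the random directions are switched off.

The earlier theorem does not cover UCT with this threshold. Take $d=1$, $\alpha=1/2$ and $\mu(x)=\1\{x\le1/2\}-x$, which satisfies Assumptions \ref{as:lip} and \ref{as:sep}. By the strong law used in the proof of Lemma~\ref{lem:uct}, the sample mean of the left half eventually exceeds that of the right half by at least $1/2$. From then on, the right half is selected only if its exploration bonus is at least $1/2$. It thus holds $O(\log N)$ $\cI$-samples. Every leaf holds an $\cI$-sample, so $h(N)=O(\log\log N)$. On the other hand, Lemma~\ref{lem:count} shows that the largest depth $H(N)$ satisfies $N=O(2^{H(N)}f(H(N)))$. Hence $H(N)$ is at least of order $\log N$, and $H(N)/f(h(N))\to\infty$ almost surely, contrary to \eqref{eq:old}. The slow exploration of UCT behind this example is well known \citep{coquelin2007}.

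\section{Conclusion}\label{sec:conclusion}

For Regular Tree Search, almost sure convergence on each class in Table~\ref{tab} is decided by $f$ and by whether $\kappa$ is positive. The choice of exploring strategy is irrelevant. The threshold must grow faster than linearly for the leaf estimates to be reliable. Without random directions, it must also grow slowly enough for noise to redirect the splits.

The bound of Theorem~\ref{thm:rate} is in terms of depth, and it does not match the polynomial rates in $N$ known for fixed partitions. We leave open the best rates on learned partitions, and whether Assumption~\ref{as:noise} can be dropped when $\kappa=0$.

\appendix
\section{Proof of Theorems and Lemmas}

Throughout, $\rho=1-\alpha/2$ and $\gamma=\max\{\alpha,(1+2\beta)/4\}$, so that $\beta<\gamma\le1/2$. Nodes are indexed by their addresses, which are finite binary words. A node of depth $c$ has volume at least $\alpha^c$.

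\subsection{Proof of Lemma \ref{lem:tree}}

A \emph{Poisson sample} over a box $A$ is a Poisson process of points $(\bx,t,y)\in A\times(0,\infty)\times\R$ with intensity $d\bx\,dt\,\P(Y(\bx)\in dy)$. We call $t$ the height. For a box $B\subseteq A$, let $S_n(B)$ consist of the pairs $(\bx,y)$ of the $n$ lowest points with $\bx\in B$. For fixed $B$, these are $n$ independent simulation runs at uniform points of $B$.

\begin{proof}
Take independent Poisson samples $\Pi_\cI$ and $\Pi_\cJ$ over $\cX$, and an independent set of allowed directions for each address. Each leaf keeps a current height for each process, starting from zero at the root. To draw a sample in a leaf, raise the relevant height to the next point over the leaf and use that point. Children inherit the heights of their parent.

We use the memoryless property and induction on the number of draws. Given the past, the parts of the processes above the current heights are, after a shift of heights, independent Poisson samples over the leaves. Each draw therefore has the law required by Algorithm~\ref{alg}.

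The successive samples of a node, and its split, depend only on its initial heights, its allowed directions and the points over it. They do not depend on when it is selected. A node becomes ripe after finitely many selections, because almost surely every box of positive volume has infinitely many points over it. This defines $\cT$ recursively.
\end{proof}

We record two features of this construction. First, the samples of either kind in a leaf $L$ always equal $S_n(L)$ for some $n$.

Second, each child starts with at least one $\cI$-sample and with fewer than its parent had when split. So nodes of depth at least $N_0$ are created inside the while loop. For $c\ge N_0$, let $\cF_c$ be generated by $\Pi_\cI$, the allowed directions at depths below $c$, and the points of $\Pi_\cJ$ drawn initially or in splitting nodes of depth below $c$. The nodes of depth $c$ and their inherited samples are $\cF_c$-measurable. If $\kappa=0$, so are their admissible splits at the time of splitting. Given $\cF_c$, the unused parts of $\Pi_\cJ$ over these nodes are independent Poisson samples.

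\subsection{Proof of Lemma \ref{lem:uct}}

\begin{proof}
Fix an address. Before each draw, it is known whether this node exists and contains the selected leaf. The noise terms of the $\cI$-samples it receives after its creation are thus martingale differences with conditional variance at most $\sigma^2$. By the martingale strong law, almost surely the noise average tends to zero in every node that is visited infinitely often.

Let $L$ be visited infinitely often. It is eventually split. Suppose that one child is visited only finitely often. Its sample mean and count are eventually constant, so its index tends to infinity. The other child has a bounded sample mean and a bonus tending to zero. This contradicts the selection rule. By induction from the root, every node is visited infinitely often and is split.
\end{proof}

\subsection{Proof of Lemma \ref{lem:estimate}}

The partition depends on the locations of the $\cI$-samples, and children reuse the $\cJ$-samples that selected them. We therefore need a bound that is uniform over boxes. For a set $S$ of $n$ pairs $(\bx,y)$ with $\bx\in B$, and a function $m$, let $D_m(S,B)$ be the supremum over boxes $B'\subseteq B$ of
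\begin{equation}\label{eq:disc}
\max\bigg\{\Big|\sum_{S}\1\{\bx\in B'\}-n\frac{|B'|}{|B|}\Big|,\ \Big|\sum_{S}y\1\{\bx\in B'\}-\frac{n}{|B|}\int_{B'}m\Big|\bigg\}.
\end{equation}

\begin{lemma}\label{lem:uniform}
Consider a Poisson sample over a box $A$ whose responses have mean function $m$ and satisfy $\E e^{Y(\bx)^2/V^2}\le4$ for all $\bx$. There is $K=K(d,\alpha,V)\ge1$ such that, for each integer $k\ge1$, with probability at least $1-e^{-k}$,
\[
D_m(S_n(B),B)\le K\sqrt{n(k+\log n)}
\]
for all $n\ge1$ and all boxes $B\subseteq A$ with $|B|\ge\alpha^k|A|$.
\end{lemma}

\begin{proof}
Rescale so that $A=\cX$, and note that $|m|\le2V$. Fix $n$. Put $u=k+\log n$, $T=e^{K_0u}$ and $G=\lceil T^3\rceil$, where $K_0=K_0(d,\alpha)$ is large. In particular, $n\le T^{1/4}$ and $2d/G\le T^{-1/2}\le\alpha^k/2$. Consider the grid of mesh $1/G$. A grid box is an open box with vertices on the grid. A slab is the closed region between two consecutive parallel grid hyperplanes. Consider four events.
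\begin{enumerate}
\item Every slab has at most one point of height at most $T$. This fails with probability at most $dG(T/G)^2\le d/T$.
\item Every point of height at most $T$ has $|y|\le V\sqrt{2\log T}$. This fails with probability at most $4/T$.
\item Every grid box of volume at least $\alpha^k/2$ has at least $n$ points of height at most $T$. By the Poisson Chernoff bound, this fails with probability at most $(G+1)^{2d}\exp(T^{1/4}-T^{1/2}/2)\le1/T$.
\item For all grid boxes $B'\subseteq B$ and all $n'\le n$, the quantity \eqref{eq:disc} for $S_{n'}(B)$ is at most $K_0'\sqrt{n\log T}$. There are at most $n(G+1)^{4d}$ choices, and the summands are independent and sub-Gaussian. For suitable $K_0'=K_0'(d,V)$, this fails with probability at most $1/T$.
\end{enumerate}
The total failure probability is at most $(d+6)/T\le e^{-2k}/(2n^2)$. Its sum over $n$ is at most $e^{-k}$.

Suppose all four events hold, and take arbitrary boxes $B'\subseteq B$ with $|B|\ge\alpha^k$. Let $B'_-\subseteq B_-$ be the largest grid boxes inside them; $B'_-$ may be empty. Each of $B\setminus B_-$ and $B'\setminus B'_-$ is covered by $2d$ slabs. By event 3, the points of $S_n(B)$ have height at most $T$. Those over $B_-$ form $S_{n'}(B_-)$, and $n-2d\le n'\le n$ by event 1.

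Now replace $(B,B',n)$ by $(B_-,B'_-,n')$ in \eqref{eq:disc}. Each sum changes by at most $2d\max\{1,V\sqrt{2\log T}\}$. Each centering term changes by at most
\[
\max\{1,2V\}\Big(2d+\frac{4dn}{G\alpha^k}\Big)\le6d\max\{1,2V\}.
\]
Event 4 completes the proof.
\end{proof}

Choose $V=V(M,\sigma)$ such that $\E e^{Y(\bx)^2/V^2}\le2$ for all $\bx$, and fix the corresponding $K$. Let $\Omega_c$ be the event that the conclusion of Lemma~\ref{lem:uniform} holds for both $\Pi_\cI$ and $\Pi_\cJ$, with $A=\cX$ and $k=c$. It fails with probability at most $2e^{-c}$. Almost surely it holds for all large $c$.

There is also $K'=K'(\alpha,M)$ with the following property. If the $\cJ$-samples $S$ of $L$ number $n\ge1$, $|m|\le M+1$ and $\delta\le\alpha/2$, then
\begin{equation}\label{eq:score}
D_m(S,L)\le n\delta\quad\Longrightarrow\quad|\hat\Gamma(s)-\Gamma_m(s)|\le K'\delta\ \text{ for every admissible }s.
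\end{equation}
Indeed, both scores are values of $|(1-p)v_1-pv_2|/\sqrt{p(1-p)}$. For $\Gamma_m$, one takes $v_l=|L|^{-1}\int_{L_l}m$. For $\hat\Gamma$, one takes $\hat p$ and $v_l=n^{-1}\sum_Sy\1\{\bx\in L_l\}$. This function is Lipschitz on $\{\alpha/2\le p\le1-\alpha/2,\ |v_l|\le M+2\}$.

\begin{lemma}\label{lem:series}
We have $r_c\le\sqrt2\sup_{i\ge c}a_i+\sqrt{ce^{-c}}$. For $p\in\{1,2\}$, if $\sum_ca_c^p<\infty$, then $\sum_cr_c^p<\infty$.
\end{lemma}

\begin{proof}
Either $\log f(i)\le i$, or $\log f(i)/f(i)\le ie^{-i}$. This gives the first claim. Monotonicity of $f$ gives $a_c\le\sqrt2a_i$ for $c/2\le i\le c$. Averaging over these $i$ yields $a_c^p\le4\sum_{i\ge c/2}a_i^p/i$. The right side is nonincreasing in $c$, so it also bounds $\sup_{i\ge c}a_i^p$. Its sum over $c$ is $8\sum_ia_i^p$.
\end{proof}

\begin{lemma}\label{lem:deep}
Suppose $a_c\to0$. There are $K_1$ and $c_1\ge N_0$, depending on the problem only through $d$, $M$ and $\sigma$, such that for $c\ge c_1$, on $\Omega_c$, every node $L$ of depth $c$ has the following properties.
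\begin{enumerate}
\item[(a)] While $L$ is a leaf, $|\bar Y_L-\mu_L|\le K_1r_{c-1}$.
\item[(b)] When $L$ is split, every split in an allowed direction with $\gamma\le p\le1-\gamma$ is admissible.
\item[(c)] When $L$ is split, it holds exactly $f(c)$ $\cJ$-samples, each child inherits at most $\rho f(c)$ of them, and $|\hat\Gamma(s)-\Gamma_\mu(s)|\le K_1r_c$ for all admissible $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c_1\ge N_0$ with $f(c_1)\ge N_0$ and $Kr_{c_1}\le\min\{\alpha/2,\gamma-\beta\}$. Note that $(c+\log n)/n$ decreases in $n\ge1$.

The leaf holds at least $\lceil\beta f(c-1)\rceil$ $\cI$-samples. Its error is therefore at most $K\sqrt{2/\beta}\,r_{c-1}$, proving (a). When split, it holds $n\ge f(c)$ $\cI$-samples. A part of relative volume at least $\gamma$ then holds at least $(\gamma-Kr_c)n\ge\beta f(c)$ of them, proving (b).

By induction on depth, a leaf of depth $c$ never holds more than $\max\{N_0,f(c)\}$ $\cJ$-samples. So $L$ holds exactly $f(c)$ when split, and they satisfy $D_\mu\le Kr_cf(c)$. A child inherits a fraction at most $1-\alpha+Kr_c\le\rho$. The bound on scores follows from \eqref{eq:score}.
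\end{proof}

Lemma~\ref{lem:estimate} follows from Lemmas \ref{lem:series} and \ref{lem:deep}(a). \qed

\subsection{Proof of Lemma \ref{lem:directions}}

Let $L_0$ be an $\cF_{c_0}$-measurable node of depth $c_0\ge N_0$. A \emph{flow} from $L_0$ is a sequence $(\pi_c)_{c\ge c_0}$, where $\pi_c$ is an $\cF_c$-measurable probability measure on the descendants of $L_0$ of depth $c$. We require that each node pass its mass to its two children, neither receiving more than a fraction $\rho$. We write $\pi_c[\Gamma]=\sum_L\pi_c(L)\Gamma(L)$, and similarly for other functions of a node.

\begin{lemma}\label{lem:key}
Suppose that $\kappa=0$, $a_c\to0$ and Assumption~\ref{as:noise} holds. There are $\eta>0$ and $\ell_0$ with the following property. Let $\pi$ be a flow from depth $c_0$, and let $c=c_0+\ell$ with $\ell\ge\ell_0$ and $\log f(c)\le\eta\ell$. Let $\cA$ be an $\cF_c$-measurable set of nodes of depth $c$. For every direction $j$ and every $q\in(0,1]$,
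\[
\P\Big(\pi_c\big\{L\in\cA:\Gamma(L)\le\eta\sqrt{\ell/f(c)}\big\}\ge q,\ \text{and no node of $\cA$ is split in direction }j\Big)\le\frac{e^{-\eta\ell}}{q}.
\]
\end{lemma}

\begin{proof}
Put $n=f(c)$, $k=\lceil t\ell\rceil$ and $\delta=K\sqrt{2k/n}$. The constants $0<\eta\le t<1$ are chosen at the end. Then $\log n\le k\le\ell$ and
\[
\eta\sqrt{\ell/n}\le\delta\le\sqrt2Ka_c .
\]
By taking $\ell_0>c_1$ large, we can make $\delta$ as small as needed. Call a node $L$ of depth $c$ \emph{quiet} if the following hold:
\begin{itemize}
\item its midpoint split in direction $j$ is admissible when $L$ is split;
\item its inherited $\cJ$-samples number at most $\rho n$ and satisfy $D_\mu\le n\delta$;
\item $\Gamma_\mu(s)\le(2K'+1)\delta$ for every split $s$ that is admissible when $L$ is split.
\end{itemize}
Being quiet is an $\cF_c$-measurable property.

\medskip\noindent\textbf{Step 1: most nodes with a small score are quiet.}
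For each node $A$ of depth $c-k$, apply Lemma~\ref{lem:uniform} with parameter $k$, conditionally on $\cF_{c-k}$, to the unused part of $\Pi_\cJ$ over $A$. Let $W$ be the set of nodes $L$ of depth $c$ such that either the conclusion fails for the ancestor $A$ of $L$, or $L$ contains a $\cJ$-sample inherited by $A$. The node $A$ inherits at most $n$ such samples, and each of its descendants of depth $c$ has mass at most $\rho^k\pi_{c-k}(A)$. Hence
\begin{equation}\label{eq:W}
\E\,\pi_c(W)\le e^{-k}+n\rho^k .
\end{equation}
Let $L\notin W$. Its $\cJ$-samples, both at creation and at splitting, are the lowest points over $L$ of the unused process over $A$. Both sets thus satisfy $D_\mu\le K\sqrt{n(k+\log n)}\le n\delta$. The chosen split maximizes $\hat\Gamma$, so \eqref{eq:score} gives $\Gamma_\mu(s)\le\Gamma(L)+2K'\delta$ for every admissible $s$. Now use Lemma~\ref{lem:deep}(b) at $L$ and Lemma~\ref{lem:deep}(c) at its parent. On $\Omega_{c-1}\cap\Omega_c$, every $L\notin W$ with $\Gamma(L)\le\delta$ is quiet.

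\medskip\noindent\textbf{Step 2: noise can redirect a quiet node.}
Condition on $\cF_c$ and fix a quiet node $L$. It receives $n'\ge\alpha n/2$ fresh independent $\cJ$-samples, whose joint law we denote by $P$. Let $\chi$ equal $-1$ and $+1$ on the two halves of $L$ in direction $j$. Put $\lambda=(8K'+3)\delta$, $\theta=\lambda n/n'\le2\lambda/\alpha$, and
\[
u(\bx,y)=\frac{\1\{y>\mu(\bx)\}-\P(\epsilon(\bx)>0)}{\E\max\{\epsilon(\bx),0\}} .
\]
The denominator equals $\E|\epsilon(\bx)|/2$, so $|u|\le2/\sigma_0$. Given $\bx$, we have $\E u=0$ and $\E[\epsilon u]=1$.

Let $Q$ be the law under which the fresh samples are independent, each with density $1+\theta\chi u$ relative to its original law. For small $\delta$, this density lies in $[0,2]$. Under $Q$, the locations remain uniform, the mean function is $\mu+\theta\chi$, and $\E e^{Y(\bx)^2/V^2}\le4$.

Apply Lemma~\ref{lem:uniform} with $A=B=L$. With $Q$-probability at least $1-e^{-k}\ge1/2$, the fresh samples satisfy $D_{\mu+\theta\chi}\le n\delta$. Since $n'\theta=n\lambda$, the inherited and fresh samples together then satisfy $D_{\mu+\lambda\chi}\le2n\delta$.

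The map $m\mapsto\Gamma_m(s)$ is a seminorm. Moreover, $\Gamma_\chi(s)$ equals $0$ for splits in directions other than $j$, and equals $1$ for the midpoint split in direction $j$. By \eqref{eq:score}, every admissible split in another direction has $\hat\Gamma\le(4K'+1)\delta$. The midpoint split has
\[
\hat\Gamma\ge\lambda-(4K'+1)\delta=(4K'+2)\delta .
\]
So the event $F$ that $L$ is split in direction $j$ has $Q(F)\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le Q(F)^2\le P(F)\,\E_P\big[(dQ/dP)^2\big]\le P(F)\exp(4n'\theta^2/\sigma_0^2).
\]
Here $n'\theta^2\le2n\lambda^2/\alpha=4(8K'+3)^2K^2k/\alpha$. Thus $P(F)\ge e^{-K_2k}$ for a constant $K_2\ge1$ that does not depend on $t$ or $\eta$.

\medskip\noindent\textbf{Step 3: there are many independent attempts.}
Each node of depth $c$ has mass at most $\rho^\ell$. If the quiet nodes of $\cA$ have mass at least $q/2$, there are at least $(q/2)\rho^{-\ell}$ of them. Their splits are independent given $\cF_c$. The conditional probability that none uses direction $j$ is then at most
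\[
\exp\big(-\tfrac q2\rho^{-\ell}e^{-K_2k}\big)\le\tfrac2q\,\rho^\ell e^{K_2k}.
\]
By Step 1, on the event in the lemma this mass condition holds unless $\pi_c(W)\ge q/2$ or $\Omega_{c-1}\cap\Omega_c$ fails. By \eqref{eq:W} and Markov's inequality, the probability in the lemma is at most
\[
8e^{-c}+\tfrac2q\big(e^{-k}+n\rho^k+\rho^\ell e^{K_2k}\big).
\]
Let $\Lambda=\log(1/\rho)<1$, and choose $t=\Lambda/(2K_2)$ and $\eta=t\Lambda/3$. The three terms in parentheses are at most $e^{-3\eta\ell}$, $e^{-2\eta\ell}$ and $e^{K_2-\Lambda\ell/2}$. Since $\Lambda/2>\eta$, the claim follows for large $\ell_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:directions}]
For part (a), set $\phi\equiv1$. A node with positive $\phi$-average has a child with positive $\phi$-average. It thus suffices to fix a direction $j$ and the address of a node $L_0$ of depth $c_0\ge N_0$, and to work on the event $\phi_{L_0}>0$.

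If $\kappa>0$, follow the path that always takes the first child with positive $\phi$-average. Given the past, each node on it has direction set $\{j\}$ with probability at least $\kappa/d$. Almost surely one of them does.

Now let $\kappa=0$, and put $\cC=\{c\ge1:f(c)\le c^4\}$. Outside $\cC$ we have $a_c<c^{-3/2}$, so the relevant series still diverges when restricted to $\cC$. Let $\pi$ be a flow from $L_0$. For large $c\in\cC$, Lemma~\ref{lem:key} applies with $\ell=c-c_0\ge c/4$, and with $\cA$ the set of descendants of depth $c$ that have $\phi_L>0$. Apply the Borel--Cantelli lemma for each rational $q$. Almost surely, either the required descendant exists, or
\begin{equation}\label{eq:loud}
\pi_c\{L:\phi_L>0,\ \Gamma(L)\le\eta a_c/2\}\to0\qquad\text{as }c\to\infty\text{ in }\cC .
\end{equation}
We rule out \eqref{eq:loud} by a suitable choice of flow.

\medskip\noindent\textbf{Part (a).}
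If the child with the larger $\mu$-average has relative volume $p$, give it the fraction $p+\alpha/2$ of the mass, breaking ties in favor of the first child. Both fractions lie in $[\alpha/2,\rho]$, so this is a flow. Since $|\mu_{L_1}-\mu_{L_2}|\ge2\Gamma(L)$,
\[
\pi_{c+1}[\mu_L]-\pi_c[\mu_L]=\tfrac\alpha2\,\pi_c\big[|\mu_{L_1}-\mu_{L_2}|\big]\ge\alpha\,\pi_c[\Gamma].
\]
Consequently,
\begin{equation}\label{eq:drift}
\sum_{c\ge c_0}\pi_c[\Gamma]\le2M/\alpha .
\end{equation}
But \eqref{eq:loud} gives $\pi_c[\Gamma]\ge\eta a_c/4$ for large $c\in\cC$. This contradicts $\sum_{c\in\cC}a_c=\infty$.

\medskip\noindent\textbf{Part (b).}
Take $\pi_c(L)=|L|/|L_0|$. Then $\pi_{c+1}[(\mu_L)^2]-\pi_c[(\mu_L)^2]=\pi_c[\Gamma^2]$, so $\sum_c\pi_c[\Gamma^2]\le M^2$. Also $\pi_c[\phi_L]=\phi_{L_0}$, and therefore
\[
\pi_c\{L:\phi_L>0\}\ge q_0:=\phi_{L_0}/\sup|\phi|>0 .
\]
Now \eqref{eq:loud} gives $\pi_c[\Gamma^2]\ge q_0\eta^2a_c^2/8$ for large $c\in\cC$. This contradicts $\sum_{c\in\cC}a_c^2=\infty$.
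\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\Delta_h=\mu^*-\max\{\mu_L:L\in\cT\text{ has depth }h\}$. The average over a node is a convex combination of the averages over its children. So $\Delta_h\ge0$ is nonincreasing, and at budget $N$ some leaf has $\mu_L\ge\mu^*-\Delta_{h(N)}$. By Lemma~\ref{lem:estimate}, almost surely for large $N$, all leaves have error at most $K_1r_{h(N)-1}$. Since $L_N^*$ maximizes $\bar Y_L$,
\begin{equation}\label{eq:error}
\max\big\{|\mu_{L_N^*}-\mu^*|,\ |\bar Y_{L_N^*}-\mu^*|\big\}\le\Delta_{h(N)}+2K_1r_{h(N)-1}.
\end{equation}
It remains to show that $\sup_{L\in\cT}\mu_L=\mu^*$ almost surely.

\medskip\noindent\textbf{Cases (i) and (ii).}
Fix a rational $t<\mu^*$. Then $\int\1\{\mu>t\}(\mu-t)>0$. Approximating the indicator in $L^1$ gives a continuous $w>0$ on $\cX$ such that $\phi=w\cdot(\mu-t)$ has positive integral.

Starting at the root, apply Lemma~\ref{lem:directions}(b) repeatedly, cycling through the directions. After each application, pass to a child with positive $\phi$-average. This produces nested nodes with $\phi_L>0$. In each cycle, every side is multiplied by at most $1-\alpha$, so the diameters tend to zero. For such a node and any $\bx\in L$,
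\[
0<\phi_L\le w(\bx)(\mu_L-t)+(M+|t|)\Big(\sup_Lw-\inf_Lw\Big).
\]
Since $w$ is uniformly continuous and bounded away from zero, $\sup_{L\in\cT}\mu_L\ge t$. Let $t\uparrow\mu^*$.

\medskip\noindent\textbf{Case (iii).}
Let $\mu$ be continuous at the maximizer $\bx^*$, and fix $\tau\in(0,1)$. Call the $i$th side of a node \emph{short} if it lies in $[x_i^*-\tau,x_i^*+\tau]$, and \emph{long} otherwise. Call a node \emph{aligned} if the closure of each long side contains the corresponding coordinate of $\bx^*$. The root is aligned, and every aligned node has an aligned child. Long sides of aligned nodes have length greater than $\tau$.

Let $L$ be aligned and have a long side. By Lemma~\ref{lem:directions}(a), some descendant is split in a direction that is long in $L$. Take such a descendant $L'$ of least depth. Only short sides are cut between $L$ and $L'$, so $L'$ is aligned and has the same long sides. Pass to an aligned child of $L'$, and call this operation a \emph{step}.

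Each step multiplies the length of a long side by at most $1-\alpha$. After at most
\begin{equation}\label{eq:steps}
m(\tau)=d\,\big\lceil\log\tau/\log(1-\alpha)\big\rceil
\end{equation}
steps, all sides are short. So $\cT$ has nodes inside every neighborhood of $\bx^*$, and continuity gives the claim.

\medskip\noindent\textbf{Location of the returned leaf.}
Fix $\tau>0$. Under Assumption~\ref{as:sep}, the limit $\mu_{L_N^*}\to\mu^*$ forces the fraction of $L_N^*$ outside the ball of radius $\tau$ about $\bx^*$ to tend to zero. A box with at least half its volume in this ball meets the ball and has all sides at most $4\tau$. It therefore lies within distance $(1+4\sqrt d)\tau$ of $\bx^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:necessary}}

We first show that postponed splits do not make leaves much larger.

\begin{lemma}\label{lem:count}
A leaf of depth $c$ holds at most $\max\{N_0,f(c)\}$ $\cJ$-samples. There is an integer $A=A(d,\alpha,\beta)$ such that almost surely, for all large $c$, it never holds more than $F(c)=\max\{f(c),Ac\}$ $\cI$-samples.
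\end{lemma}

\begin{proof}
The first claim follows by induction on depth. For the second, apply Lemma~\ref{lem:uniform} to $\Pi_\cI$ with all responses replaced by zero and $V=1$. With the resulting $K$, choose $A$ such that $K\sqrt{(c+\log n)/n}\le1/2-\beta$ whenever $c\ge1$ and $n\ge Ac$.

Almost surely, for large $c$, the midpoint splits in allowed directions are admissible in every leaf of depth $c$ with at least $F(c)$ $\cI$-samples. Let $n(L)$ be the number of $\cI$-samples in $L$ when it is split, and let $L^-$ be its parent. The node $L$ starts with at most $n(L^-)-1$ samples, so $n(L)\le\max\{F(c),n(L^-)\}$. The claim follows because $F$ is nondecreasing and unbounded.
\end{proof}

\begin{proof}[Proof of part (i)]
There is $A'\ge A$ such that $f(c)\le A'c$ for infinitely many $c$. Put $\eta=1/(3\sqrt{A'})$. Condition on $\Pi_\cJ$, the allowed directions, and the locations and heights in $\Pi_\cI$. These determine $\cT$ and the points that each node inherits. The noise terms in $\Pi_\cI$ remain independent standard normal variables.

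For a large $c$ as above, take the first child of each of the $2^c$ nodes of depth $c$. By Lemma~\ref{lem:count}, these children start with between $1$ and $A'c$ $\cI$-samples. Their initial noise averages are independent. Each exceeds $3\eta$ with probability at least $\P(Z>\sqrt c)\ge e^{-0.6c}$, where $Z$ is standard normal. The probability that none does is at most $\exp(-2^ce^{-0.6c})$, which is summable.

Almost surely, then, infinitely many nodes start with $\bar Y_L\ge2\eta\ge\mu^*+\eta$. An exploring strategy creates all of them. Each is a leaf at the end of the iteration that creates it, and every iteration is the last one for some budget $N$.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii)]
We construct a function of $x_1$ that attracts the splits at all fine scales. We then add a peak that is invisible unless direction 2 is refined. The general idea of trapping a greedy rule at infinitely many scales goes back at least to \citet{biau2008}.

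Take $K_1$ and $c_1$ from Lemma~\ref{lem:deep} for $M=8$ and $\sigma=1$. Let $\nu=(1-2\gamma)/4>0$ if $\alpha<1/2$, and $\nu=1$ if $\alpha=1/2$. Let $R=\lceil\log_2(1/(\nu\alpha))\rceil$. For $c_0\ge c_1$, define
\[
b_k=\frac{6K_1}{\nu}\,r_{\max\{c_0,\lceil k/R\rceil\}},\qquad k\ge0 .
\]
If $\sum_ca_c^p<\infty$ with $p\in\{1,2\}$, then $(r_c^p)$ is nonincreasing and summable by Lemma~\ref{lem:series}. Hence
\[
\sum_kb_k^p=\Big(\frac{6K_1}{\nu}\Big)^p\Big((Rc_0+1)r_{c_0}^p+R\sum_{c>c_0}r_c^p\Big)\to0\qquad\text{as }c_0\to\infty .
\]
Choose $c_0$ so that $\sum_kb_k^2<\nu/3$ and $\sum_{c\ge c_0}2e^{-c}\le\zeta$. In part (iii), also require $\sum_kb_k\le1$.

\medskip\noindent\textbf{The objective.}
Dyadic intervals are taken to be open. Let $\xi_k$ equal $-1$ on the left half and $+1$ on the right half of each dyadic interval of length $2^{-k}$. Put $g_k=\sum_{i<k}b_i\xi_i$. Stop this martingale on $[0,1]$ when $|g_k|$ first exceeds $1$. Let $g$ be the limit of the stopped martingale, with $g=0$ on the null set where it is undefined. Then $|g|\le2$.

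Stopping occurs on disjoint dyadic intervals, which we call \emph{stopped}. By Kolmogorov's inequality, their total length is at most $\sum_kb_k^2$. Enlarge each about its center by the factor $3/\nu$, and let $E$ be the part of $[0,1]$ outside the closed enlarged intervals. Then $E$ has positive measure.

Put $\omega=\alpha^{c_0+1}/2$ and $v(\bx)=4-\|\bx\|/\sqrt d\in[3,4]$. With $\mathbf e_2$ the second coordinate vector, define
\[
\mu(\bx)=\begin{cases}
v(\bx), & x_1\in E,\ x_2<\omega,\\
2g(x_1)-v(\bx-\omega\mathbf e_2), & x_1\in E,\ \omega\le x_2<2\omega,\\
g(x_1), & \text{otherwise}.
\end{cases}
\]
Then $|\mu|\le8$ and $\mu^*\ge3$. Call a box \emph{blind} if its first side misses $E$, or if its second side has no endpoint in $(0,2\omega)$. The contributions of the first two regions to $\mu-g(x_1)$ cancel upon integration in $x_2$. A blind box $B$ with first side $I$ thus satisfies
\begin{equation}\label{eq:blind}
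\mu_B=g_I\le2 .
\end{equation}

\medskip\noindent\textbf{The splits.}
Work on $\bigcap_{c\ge c_0}\Omega_c$, which has probability at least $1-\zeta$. We prove by induction that every node $L$ of depth $c\ge c_0$ whose first side $I$ meets $E$ is split in direction 1.

By the induction hypothesis, $L$ has the same second side as its ancestor of depth $c_0$. Every earlier cut in direction 2 on the path to $L$, and every admissible cut of $L$ in that direction, lies at a coordinate of at least $\alpha^{c_0+1}=2\omega$. So both parts of every admissible split are blind. By \eqref{eq:blind}, $\Gamma_\mu(s)=0$ for admissible splits in directions other than 1.

Next choose a dyadic interval $J\subseteq I$ of length $2^{-k}\ge\nu|I|$. If $\alpha<1/2$, take it inside the middle portion of $I$ of relative length $1-2\gamma$. If $\alpha=1/2$, take the interior of $I$, which is dyadic. Since $|I|\ge\alpha^c$, we have $k\le Rc$, and so $b_k\ge6K_1r_c/\nu$. The interval $J$ lies in no stopped interval, since the enlargement of that interval would cover $I$. The averages of $g$ on the two halves of $J$ therefore differ by $2b_k$.

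Let $G(z)=\int_{\inf I}^z(g-g_I)$, and let $z_0<z_1<z_2$ be the endpoints and midpoint of $J$. Then
\[
G(z_0)-2G(z_1)+G(z_2)=b_k|J|,
\]
so $|G(z_i)|\ge b_k|J|/4$ for some $i$. If $\alpha=1/2$, then $G(z_0)=G(z_2)=0$ and so $i=1$. In either case, the split $s=(1,z_i)$ is admissible by Lemma~\ref{lem:deep}(b). Its score is
\[
\Gamma_\mu(s)=\frac{|G(z_i)|}{|I|\sqrt{p(1-p)}}\ge\frac{\nu b_k}{2}\ge3K_1r_c .
\]
By Lemma~\ref{lem:deep}(c), $\hat\Gamma(s)\ge2K_1r_c$, while admissible splits in other directions have $\hat\Gamma\le K_1r_c$. This completes the induction.

It follows that every node of $\cT$ is blind. By \eqref{eq:blind}, $\mu_L\le2\le\mu^*-1$, which proves (ii).

\medskip\noindent\textbf{Part (iii).}
Now $\sum_kb_k\le1$, so no interval is stopped and $E=[0,1]$. Thus $\mu=v$ on $\{x_2<\omega\}$, and $-8\le\mu\le2$ elsewhere. Assumptions \ref{as:lip} and \ref{as:sep} hold with $\bx^*=\mathbf 0$ and $C=12/\omega$.

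All splits from depth $c_0$ on use direction 1. So the first sides of the leaves shrink uniformly to zero. Put $b=\sum_kb_k$. Leaves touching $\{x_1=1\}$ have $\mu_L\to b$. Leaves meeting $\{x_1\le1/4\}$ eventually lie in $\{x_1\le1/2\}$, and then have $\mu_L\le b-2b_0$. By Lemma~\ref{lem:deep}(a), none of the latter is returned for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
Since $f(c)=O(c^p)$ with $p<3$, we have $r_c=O(\sup_{i\ge c}a_i)$ and $1/c=O(a_c)$. By \eqref{eq:error}, it suffices to show that almost surely $\Delta_h\le C\sqrt d/h$ for all large $h$.

Fix a large $h$. We use aligned nodes and steps as in the proof of Theorem~\ref{thm:main}, with $\tau=1/h$. By \eqref{eq:steps}, $m=m(1/h)=O(\log h)$ steps suffice. Put $\ell=\lfloor h/\log^2h\rfloor$, so that $N_0+2\ell m\le h$ and $f(h)=o(\ell^3)$. Starting from depth $N_0$, divide the next $2\ell m$ depths into $m$ blocks of length $2\ell$.

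Consider a block starting at depth $c_0$ with an $\cF_{c_0}$-measurable aligned node $L_0$. Say that the block \emph{fails} if some direction is used by no descendant of $L_0$ of depth below $c_0+2\ell$. If $\kappa>0$, following a fixed path shows that this has probability at most $d(1-\kappa/d)^{2\ell}$.

If $\kappa=0$, use the flow in \eqref{eq:drift}. Some $c\in[c_0+\ell,c_0+2\ell)$ has $\pi_c[\Gamma]\le2M/(\alpha\ell)$. By Markov's inequality, at least half the mass at that depth lies on nodes with
\[
\Gamma(L)\le\frac{4M}{\alpha\ell}\le\eta\sqrt{\frac{\ell}{f(h)}}\le\eta\sqrt{\frac{c-c_0}{f(c)}} .
\]
Also $\log f(h)\le\eta\ell$. Lemma~\ref{lem:key} with $q=1/2$, and a union bound over depths and directions, bound the failure probability by $2d\ell e^{-\eta\ell}$.

If the block does not fail and $L_0$ has a long side, we can complete a step by depth $c_0+2\ell$. In every case, we then follow aligned children to exactly that depth, making all choices by a fixed rule. This gives the measurable starting node of the next block.

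The probability that one of the $m$ blocks fails is summable in $h$. Almost surely, for all large $h$, some node of depth at most $h$ therefore has only short sides. Assumption~\ref{as:lip} gives $\Delta_h\le C\sqrt d/h$.
\end{proof}

\end{document}
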